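# Lagrange Multipliers and Affine Minorants on One Curve of Least Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a feasible convex program with $k$ constraints on a convex subset of $\mathbb R^n$, we show that multipliers and affine minorants proving a valid lower bound on each finite set can all be taken from one polynomial curve of degree at most $m(n+1)-\binom m2$, where $m=\min(k,n)$. The objective affects only the constant term, and the degree is best possible for all $n$ and $k$. We also find the exact worst-case number of facial reduction steps for finitely many convex sets in $\mathbb R^n$ with a common point.

---

Let $S$ be a convex subset of $\mathbb R^n$, and let $f,g_1,\dots,g_k$ be real-valued convex functions on $S$, with $n,k\ge1$. Suppose that the set $T$ of points of $S$ at which all $g_i\le0$ is not empty. We assume no closedness, continuity or constraint qualification. A *certificate on* $F\subset S$, for the bound $L$, consists of numbers $\lambda_i\ge0$ and affine functions $a_i$ such that

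$$a_i(x)\le\lambda_ig_i(x)\quad(1\le i\le k),\qquad f(x)+\sum a_i(x)\ge L,\qquad x\in F.$$

Blair [2, theorem 1] proved that $f\ge L$ on $T$ exactly when each finite $F$ has multipliers with $f+\sum\lambda_ig_i\ge L$ on $F$. His theorem 3 replaces the $g_i$ by affine minorants, provided positive multipliers valid on all of $S$ exist. We obtain multipliers and minorants together, from one family that serves every finite $F$. Let the $\lambda_i$ and the coefficients of the $a_i$ be polynomials in $t$. Call this curve *certifying* if, for each finite $F$, it is a certificate on $F$ for all large $t$. Put

$$m=\min(k,n),\qquad D=(n+1)+n+\dots+(n+2-m)=m(n+1)-\binom m2 .$$

Theorems 1 and 2 show that the degree needed in the worst case is exactly $D$, and exactly $D-n$ if $S$ is open. For $k\ge n$ these numbers are $n(n+3)/2$ and $n(n+1)/2$, however many constraints there are.

The existence of a curve of *some* degree follows from earlier work. The results of Jeroslow and Kortanek [5] and Blair [1] on infinite linear systems lead to degree $k$ for the multipliers alone, and $k(n+2)$ for certificates. The facial reduction of Borwein and Wolkowicz [3], which is the method we use, separates the work on the constraints from the work on the objective. The bounds on its length in [7, 8] come from chains of faces, and for general convex data they grow like $kn$. Our contribution is the exact count, which we have not found in the literature. Limiting Lagrangeans and sequential multiplier rules [4, 6] are of a different kind. They require closed data and give inequalities on all of $S$ with an error term, while ours are exact at each point once $t$ is large.

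We need two standard facts [9, theorems 11.2 and 16.4]. Relative interiors are denoted by ri.

**Lemma 1:** (a) If a linear subspace $H$ misses $\operatorname{ri}C$, where $C$ is non-empty and convex, some linear functional is zero on $H$ and positive on $\operatorname{ri}C$.

(b) Let $\varphi_i$ be finitely many real convex functions on convex sets $C_i\subset\mathbb R^N$ whose relative interiors have a common point. If $\sum\varphi_i\ge L$ on $\bigcap C_i$, there are affine $h_i$ with $h_i\le\varphi_i$ on $C_i$ and $\sum h_i=L$ identically.

Now let $U$ be a subspace of $\mathbb R^N$, and let $E_1,\dots,E_p$ be convex sets containing $0$. A *step* is a family of linear functionals $\ell_i$ with $\ell_i\ge0$ on $E_i$ and $\sum\ell_i=0$ on $U$. It replaces each $E_i$ by $E_i\cap\ker\ell_i$, and it does not change $U\cap\bigcap E_i$. Write

$$V_i=\operatorname{span}E_i,\qquad W=U\cap\bigcap V_i,\qquad d=\dim W,\qquad c_i=\dim V_i-d.$$

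Call $i$ *good* if $W$ meets $\operatorname{ri}E_i$, and *bad* otherwise.

Fix a set $J$ of indices. A *list* places an index in some of the positions $0,1,\dots,d$, subject to two rules: an index in position $d$ must be bad, and an index in position $0$ must belong to $J$. The weight of a list is the sum of $c_i$ over the distinct indices in it. Let $M$ be the largest weight of a list. Let $\kappa=0$ if $J$ is empty and $\kappa=1$ otherwise, and put

$$\omega(\tau)=\min(p-1,\tau+\kappa),\qquad \Phi=M+\sum_{\tau=0}^{d-1}\omega(\tau).$$

**Lemma 2:** In at most $\Phi$ steps we can reach sets for which one of the following holds:

(i) $U\cap\bigcap\operatorname{ri}E_i$ is not empty;

(ii) $d=0$ and every index in $J$ is good;

(iii) $J$ is empty, $d=1$, and every index is good.

**Proof:** We begin with four observations.

(1) Suppose $\ell_i\ge0$ on $E_i$ and $\sum\ell_i$ vanishes merely on $W$. Since $W^\perp=U^\perp+\sum V_i^\perp$, we can make this family into a step without changing any $\ell_i$ on $V_i$.

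(2) If $i$ is bad, Lemma 1(a) gives an $\ell$ which is non-negative on $E_i$, zero on $W$, and not zero on $E_i$. By (1), some step replaces $E_i$ by $E_i\cap\ker\ell$.

(3) Let $i$ be good. A functional which is non-negative on $E_i$ and zero on $W$ vanishes at a relative interior point of $E_i$, hence on $E_i$. Also, a linear functional $\varphi$ on $W$ which is non-negative on $W\cap E_i$ has a linear extension which is non-negative on $E_i$. To see this, apply Lemma 1(b) with $L=0$ to $\varphi$ on $W$ and $0$ on $E_i$, and take the minorant of $\varphi$.

(4) If (i) fails, some step changes at least one set. Apply Lemma 1(a) to $\prod E_i$ and the subspace $\{(u,\dots,u)\mid u\in U\}$.

The steps form a convex cone, and we always use a step in its relative interior. A small multiple of any other step can be subtracted from it, so the resulting sets are contained in those produced by any other step. Primes will refer to the situation after this step. Since $\Phi$ is never negative, it is enough to prove $\Phi'\le\Phi-1$ when (i)–(iii) all fail.

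Put

$$b_i=\dim(V_i'+W)-d,\qquad \delta_i=\dim(V_i'\cap W)-d'.$$

Then $c_i'=b_i+\delta_i$ and $0\le b_i\le c_i$. By (2), $b_i\le c_i-1$ if $i$ is bad. Take a list of weight $M'$ for the new sets, and let $I$ be the set of its indices.

Suppose first that $d'=d$. Then all $\delta_i=0$ and all $\ell_i$ vanish on $W$. By (3), the sets with good indices are unchanged, and these indices stay good. So our list is also a list for the old sets. If position $d$ is vacant, we can fill it with a bad index. For $d\ge1$ one exists by (4), and for $d=0$ one exists in $J$ because (ii) fails. The list now contains a bad index, so $M'=\sum_I b_i\le M-1$.

Suppose next that $s=d-d'>0$. Our list is then a list for the old sets with position $d$ vacant, and $|I|\le d'+\kappa$. Let $A_i$ be the annihilator of $(V_i'\cap W)/W'$ in the dual of $W/W'$. The $A_i$ have dimensions $s-\delta_i$, and together they span this $s$-dimensional dual. Thus $\delta_i\le s$ and $\sum_{i=1}^p\delta_i\le(p-1)s$, so

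$$\sum_I\delta_i\ \le\ s\,\omega(d')\ \le\ \sum_{\tau=d'}^{d-1}\omega(\tau).\tag{5}$$

If some index is bad, placing it in position $d$ shows that $\sum_Ib_i\le M-1$, and we are done.

Assume therefore that all indices are good. We have $\sum_Ib_i\le M$, and must show that one of the inequalities in (5) is strict. By (3) and (4), the restrictions of the $\ell_i$ to $W$ are not all zero. They belong to the $A_i$ and their sum is zero. Hence $\sum\dim A_i\ge s+1$, that is, $\sum_{i=1}^p\delta_i<(p-1)s$. This settles the case $\omega(d')=p-1$. If $\omega(d')<p-1$ and $s\ge2$, the second inequality in (5) is strict.

There remains the case $s=1$, $\omega(d')=d'+\kappa$. This number is positive, since (iii) fails. If $|I|<d'+\kappa$, the first inequality is strict. Otherwise position $d'$ is occupied by an index $j$ which is bad after the step, and it suffices to show that $\delta_j=0$.

Suppose $\delta_j=1$. Then $W\subset V_j'$, so $\ell_j$ vanishes on $W$ and $E_j'=E_j$. The non-empty convex set $W\cap\operatorname{ri}E_j$ misses the hyperplane $W'$ of $W$. So there is a functional $\varphi$ on $W$, with kernel $W'$, which is positive on this set and non-negative on $W\cap E_j$. By (3) it has an extension $\ell\ge0$ on $E_j$. On $W$ we have $\ell_i=\alpha_i\varphi$, where the $\alpha_i$ have sum zero and are not all zero. Choose $i$ with $\alpha_i<0$; then $i\ne j$. Use $\ell_i$ for $E_i$, $-\alpha_i\ell$ for $E_j$, and zero for the other sets. By (1) this yields a step which changes $E_j$, contrary to our choice of step. Q.E.D.

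If $\ell^1,\dots,\ell^r$ are successive steps leading from $E_i$ to $E_i^*$, we put

$$\ell_i(t)=t^r\ell_i^1+t^{r-1}\ell_i^2+\dots+t\,\ell_i^r.\tag{6}$$

Then $\sum\ell_i(t)=0$ on $U$, and $\ell_i(t)=0$ on $E_i^*$. At any other point of $E_i$ the first non-zero term of (6) is positive, so $\ell_i(t)\to+\infty$ there.

**Theorem 1:** There is a polynomial curve $\Gamma$ of degree at most $D$, depending only on $S$ and $g_1,\dots,g_k$, with the following property. For every convex $f$ on $S$ and every real $L$, we have $f\ge L$ on $T$ if and only if some translate of $\Gamma$ is certifying. If $S$ is open, the degree may be taken to be at most $D-n$.

**Proof:** A certificate on $\{x\}$, $x\in T$, shows that $f(x)\ge L$. For the converse we may assume that $0\in T$. Since $D$ increases with $n$, we may also assume that $S$ spans $\mathbb R^n$. In $\mathbb R^{n+1}$ let

$$U=\mathbb R^n\times\{0\},\qquad E_0=S\times\{0\},\qquad E_i=\{(x,z)\mid x\in S,\ z\ge g_i(x)\}.$$

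Apply Lemma 2 to $E_0,\dots,E_k$ with $J=\{0\}$. If $S$ is open, apply it instead to $E_1,\dots,E_k$ with $J$ empty, and put $E_0^*=E_0$, $\ell_0(t)=0$.

Initially $d=n$, $c_0=0$, and $c_i=1$ for $i\ge1$. Position $0$ contributes nothing to a list, so $M\le m$. In the two cases the number of steps is therefore at most

$$m+\sum_{\tau=0}^{n-1}\min(k,\tau+1)=D,\qquad m+\sum_{\tau=0}^{n-1}\min(k-1,\tau)=D-n.$$

For $i\ge1$ write $\ell_i(t)(x,z)=\mu_i(t)z-\beta_i(t,x)$. Our curve is $\Gamma=(\mu_i,\beta_i)_{1\le i\le k}$.

Let $f\ge L$ on $T$, and regard $f$ as a function on $E_0$. Below, $W$ and $V_i$ refer to the final sets. Put $C_0=E_0^*$. We choose each of $C_1,\dots,C_k$ to be either $E_i^*$ or $V_i$, in such a way that the $\operatorname{ri}C_i$ have a common point and $f\ge L$ on $\bigcap C_i$.

In case (i) take $C_i=E_i^*$; the intersection is $T\times\{0\}$. In case (ii) take $C_i=V_i$; the intersection is $\{0\}$, and $0\in\operatorname{ri}C_0$.

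Suppose only (iii) holds, so that $S$ is open. The sets $W\cap\operatorname{ri}E_i^*$, $i\ge1$, are open intervals of the line $W$. Each has $0$ in its closure, and they have no common point. So on each side of $0$ there is one lying wholly on that side. Take a subgradient of $f$ at $0$, and choose $j$ so that it is non-negative on the $j$th interval. Then $f\ge f(0)\ge L$ on $W\cap E_j^*$. Take $C_j=E_j^*$, and $C_i=V_i$ for the other $i\ge1$. Any point of the $j$th interval lies in all the relative interiors.

Now apply Lemma 1(b) to $f$ on $C_0$ and the zero function on the other $C_i$. We obtain affine functions $h_i(x,z)=\gamma_i(x)-\nu_iz$, $1\le i\le k$, such that

$$\gamma_i(x)\le\nu_iz\ \text{ on }E_i^*,\qquad f+\sum\gamma_i\ge L\ \text{ on }E_0^*.$$

Put $\lambda_i=\nu_i+\mu_i(t)$ and $a_i=\gamma_i+\beta_i(t,\cdot)$. By the properties of (6), each $(x,z)\in E_i$ satisfies $a_i(t,x)\le\lambda_i(t)z$ for large $t$. In particular this is so for $z=g_i(x)$. Since $\sum\beta_i(t,x)=\ell_0(t)(x,0)$, each $x\in S$ also satisfies $f(x)+\sum a_i(t,x)\ge L$ for large $t$.

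Finally, for each $z>0$ we have $(0,z)\in E_i$, so $\lambda_i(t)z\ge\gamma_i(0)$ for large $t$. Hence the polynomial $\lambda_i$ is not a negative constant and does not tend to $-\infty$. It is therefore non-negative for large $t$. Q.E.D.

The single curve is a finite-dimensional statement, but it contains Blair's theorem for arbitrary vector spaces.

**Corollary:** (Compare [2], theorems 1 and 3.) Let $S$ be a convex subset of any real vector space, and let $f\ge L$ on $T\ne\emptyset$. For each finite $F\subset S$ there are $\lambda_i\ge0$ and affine $h_i$ such that $h_i\le g_i$ and $f+\sum\lambda_ih_i\ge L$ on $F$.

**Proof:** Apply Theorem 1 to the convex hull of $F$ and a point of $T$, take $t$ large, and extend the $a_i$ to the whole space. If $\lambda_i>0$, put $h_i=a_i/\lambda_i$. If $\lambda_i=0$, then $a_i\le0$ on $F$, and a sufficiently negative constant will do for $h_i$. Q.E.D.

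We turn to the lower bound. The examples refine the familiar chain of constraints $x_1^2\le0$, $x_{j+1}^2\le x_j$.

**Theorem 2:** For all $n,k\ge1$ there is a program with $S$ closed, $f$ continuous, the $g_i$ continuously differentiable on $\mathbb R^n$, and $f\ge0$ on $T$, such that every certifying curve for $L=0$ has $\deg\lambda_1\ge D$. There is also such a program with $S=\mathbb R^n$ and $f$ linear for which every certifying curve has $\deg\lambda_1\ge D-n$.

**Proof:** Inequalities between polynomials in $t$ are understood to hold for large $t$. Write $q\gg q'$ if $q\ge K|q'|$ for every constant $K$. If $q'\ne0$, this implies $q>0$ and $\deg q>\deg q'$. The unit vectors are $e_i$.

Define $u_1(y)=y_1$ and $P_1=[0,\infty)$. Inductively, define

$$u_w(y)=y_w+\sqrt{u_{w-1}(y_1,\dots,y_{w-1})}\ \text{ on }P_{w-1}\times\mathbb R,\qquad P_w=\{y\mid u_w(y)\ge0\}.$$

Each $P_w$ is closed and convex, and $u_w$ is continuous and concave. Induction on $w$ also gives:

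(7) If the first non-zero coordinate of $y\in\mathbb R^w$ is positive, there is a $c>0$ such that $\epsilon y\in P_w$ and $u_w(\epsilon y)\ge c\epsilon$ for all small $\epsilon>0$.

Let $w_j=n-m+j$, $1\le j\le m$. Put $Q_1=\{x\mid x_1=\dots=x_{w_1}=0\}$ and $g_1=\operatorname{dist}(x,Q_1)^2$. For $j\ge2$ and $w=w_j$, put

$$Q_j=\{x\mid (x_1,\dots,x_{w-1})\in P_{w-1},\ \ u_{w-1}(x_1,\dots,x_{w-1})\ge x_w^2\},$$

$$g_j=\operatorname{dist}(x,Q_j)^2-x_{w-1}.$$

The constraints $g_1,\dots,g_j\le0$ force $x_1=\dots=x_{w_j}=0$, so $T=\{0\}$. If $k>m$, let the other constraints be identically zero. Their $a_j$ can be deleted from any certificate, so we ignore them. The first program has

$$S=\{x\mid(x_n,x_1,\dots,x_{n-1})\in P_n\},\qquad f=-\sqrt{u_n(x_n,x_1,\dots,x_{n-1})}.$$

The second has $S=\mathbb R^n$ and $f=-x_n$. In both, $\epsilon y\in S$ for small $\epsilon>0$ whenever $y_n>0$.

Take a certifying curve. The inequalities at $x=0$ force all $a_j(t,0)=0$. Write

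$$a_1=-q_1\cdot x,\qquad a_j=-q_j\cdot x-\lambda_jx_{w_j-1}\quad(j\ge2),\qquad \sum a_j=\rho\cdot x.$$

For each $x\in S$ we have $\lambda_j\operatorname{dist}(x,Q_j)^2+q_j\cdot x\ge0$. Put $x=\epsilon y$, where $y_n>0$. Since $0\in Q_j$, we obtain two rules:

(A) If $\epsilon y\in Q_j$ for small $\epsilon>0$, then $q_j\cdot y\ge0$.

(B) If $q_j\cdot y<0$, then $\lambda_j\gg q_j\cdot y$.

In the second program, $f+\rho\cdot x\ge0$ forces $\rho=e_n$. In the first it gives $\rho\cdot x\ge-f\ge0$ on $S$. Order the coordinates as $n,1,\dots,n-1$, and apply (7) to a unit vector plus an arbitrary multiple of the next one. On the last coordinate ray we have $f=-\sqrt\epsilon$ at distance $\epsilon$ from $0$. Hence

$$\rho_n\gg\rho_1\gg\dots\gg\rho_{n-1}\gg1,$$

and $\deg\rho_n\ge n$. In both programs $\rho_n>0$, and no $\rho_i$ has larger degree than $\rho_n$.

For $j<m$, (A) with $y=e_n$ gives $q_{jn}\ge0$. Comparing coefficients of $x_n$, we find that

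$$\pi:=-q_{mn}=\rho_n+\sum_{j<m}q_{jn}$$

is positive, that $\deg\pi\ge\deg\rho_n$, and that $|q_{jn}|\le\pi$ for all $j$.

We now descend from $j=m$. Suppose that $j\ge2$, $q_{j,w_j}<0$ and $\deg q_{j,w_j}\ge\deg\pi$, as is true for $j=m$. For $i<w_j$ apply (A) to $y=e_i+Ke_{i+1}+e_n$, which is permitted by (7). Here $K$ is arbitrary, except that $K>0$ if $i+1=n$. We get

$$q_{ji}\ge-Kq_{j,i+1}-\pi.$$

Taking $i=w_j-1,\dots,1$ in turn shows that $q_{j1}\gg q_{j2}\gg\dots\gg q_{j,w_j}$. In particular $q_{ji}>0$ for $i<w_j$. Rule (B) with $y=e_n-e_1$ then gives

$$\deg\lambda_j\ge\deg q_{j,w_j}+w_j.\tag{8}$$

Next compare coefficients of $x_w$, where $w=w_{j-1}$:

$$q_{j-1,w}=-\lambda_j-\sum_{l\ge j}q_{lw}-\sum_{l<j-1}q_{lw}-\rho_w.$$

The terms of the first sum are already known to be positive. For $l<j-1$, (A) with $y=e_n\pm e_w$ gives $|q_{lw}|\le\pi$. Since $\deg\lambda_j>\deg\pi$, it follows that

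$$q_{j-1,w_{j-1}}<0,\qquad \deg q_{j-1,w_{j-1}}\ge\deg\lambda_j,\tag{9}$$

and the descent continues.

At the end, (B) with $y=e_{w_1}+e_n$ gives $\deg\lambda_1>\deg q_{1,w_1}$; this also covers $m=1$. Combining this with (8) and (9),

$$\deg\lambda_1\ge\deg\pi+1+\sum_{j=2}^mw_j=\deg\pi+D-n.$$

We have $\deg\pi\ge n$ in the first program and $\deg\pi\ge0$ in the second. Q.E.D.

A curve of degree $D$ lies in an affine subspace of dimension at most $D$. Giving up polynomials does not allow a smaller subspace.

**Corollary:** For the programs of Theorem 2, an affine subspace of the space of all $(\lambda,a)$ which contains a certificate on every finite $F\subset S$ has dimension at least $D$ and $D-n$, respectively.

**Proof:** We use the polynomial solutions of [5] and [1], and include the argument to keep track of the degree. In coordinates $v\in\mathbb R^N$ on the subspace, the certificate conditions are linear inequalities $\alpha\cdot v\ge\beta$, any finitely many of which are consistent. So the convex cone $Z$ generated by the vectors $(\alpha,-\beta)$ and $e=(0,1)$ does not contain $-e$.

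Start with $H=\mathbb R^{N+1}$. Since $Z\cap H\ne H$, some linear functional is non-negative on $Z\cap H$ and not zero on $H$. If it vanishes at $e$, intersect $H$ with its kernel and repeat. This gives functionals $\varphi_0,\dots,\varphi_r$, $r\le N$, of which only the last is non-zero at $e$. Scale it so that $\varphi_r(e)=1$.

Then $t^r\varphi_0+\dots+\varphi_r$ has the form $(v(t),1)$, and at each point of $Z$ it is non-negative for large $t$. So $v(t)$ is a certifying curve of degree at most $N$, and Theorem 2 applies. Q.E.D.

The same count settles the problem of affine minorants for functions whose domains differ. Put

$$B=\sum_{j=1}^n\min(k,j)=mn-\binom m2.$$

**Theorem 3:** Let $f_0,\dots,f_k$ be real convex functions on convex sets $S_0,\dots,S_k\subset\mathbb R^n$ which have a common point. Suppose $\sum f_i\ge L$ on $\bigcap S_i$. Then there are affine functions $h_i(t,\cdot)$, polynomial in $t$ of degree at most $B$, such that $\sum h_i=L$ identically and, for each $x\in S_i$, $h_i(t,x)\le f_i(x)$ for large $t$. The non-constant terms in $t$ depend only on the $S_i$. For all $n,k\ge1$ the number $B$ is best possible, even for closed sets and continuous functions.

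**Proof:** Assume $0\in\bigcap S_i$. Apply Lemma 2 with $U=\mathbb R^n$ and $J$ the set of all indices, so that it ends with (i). The spaces $V_i/W$ have zero intersection in $\mathbb R^n/W$. Hence $\sum c_i\le k(n-d)$, and each $c_i\le n-d$. Thus $M\le(n-d)\min(k,d+1)$ and $\Phi\le B$. Apply Lemma 1(b) on the final sets, and subtract $\ell_i(t)$ from the $i$th minorant.

For the lower bound keep the notation of Theorem 2, and read $x_{n+1}$ as $0$. Let $S_0=Q_1$. For $1\le j\le m$ and $w=w_j$, let

$$S_j=\{x\mid y=(x_w,x_1,\dots,x_{w-1})\in P_w,\ \ u_w(y)\ge x_{w+1}^2\}.$$

Any remaining sets are $\mathbb R^n$. The intersection is $\{0\}$. Let $f_m=-\sqrt{u_n(y)}$, let the other $f_j$ be zero, and let $L=0$.

The inequalities at $0$ force $h_j=-q_j\cdot x$, with $\sum q_j=0$ and $q_j\cdot x\ge0$ at each point of $S_j$. Hence $q_j=0$ for $j>m$, $q_{0i}=0$ for $i>w_1$, and $q_{ji}=0$ for $i>w_j+1$. By (7), for $1\le j\le m$ and $w=w_j$,

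$$q_{jw}\gg q_{j1}\gg\dots\gg q_{j,w-1}\gg q_{j,w+1}.$$

For $j=m$ the last term is to be read as $1$; that link comes from the square root in $f_m$. So $\deg q_{mn}\ge n$. For $1\le j<m$ we have

$$q_{j,w_{j+1}}=-\sum_{l>j}q_{l,w_{j+1}},$$

and the terms of the sum are non-negative. Therefore $\deg q_{j,w_j}\ge w_j+\deg q_{j+1,w_{j+1}}$. It follows that $\deg q_{1,w_1}\ge\sum w_j=B$. Q.E.D.

The least number of steps which makes the relative interiors meet is the analogue, for an intersection of convex sets, of Sturm's singularity degree [11]. For two sets, the bound $n$ comes from classical lexicographic separation; see [10] for a recent treatment of that case.

**Corollary:** (Compare [7], [8].) For $k+1$ convex subsets of $\mathbb R^n$ containing $0$, with $U=\mathbb R^n$, at most $B$ steps are needed to make the relative interiors meet. For all $n,k\ge1$, some closed sets require $B$ steps. In particular, $n(n+1)/2$ steps suffice for any finite number of sets.

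**Proof:** The upper bound was just proved. By (6) and Lemma 1(b), a successful sequence of $r$ steps gives minorants of degree at most $r$. So $r\ge B$ for the sets constructed above. Q.E.D.

The degree can be much smaller for special constraints. If $S=\mathbb R^n$ and the $g_i$ are real-analytic, the first step in Theorem 1 which changes $E_i$ turns it into a subspace, which is never changed again. Degree $k$ then suffices. Theorem 2 shows that continuous differentiability gives no such saving. It also shows that, for general $S$, no bound on the degree is independent of the dimension, even with one constraint.
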